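# Separation bounds for quadratic programming on a disk, and Hall's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Zippel placed sphere-constrained quadratic programming in **P** by showing that the optimal value $\theta$ cannot be very close to a threshold $\zeta$ without being equal to it. We ask how far this estimate can be improved for problems in two variables whose data, including $\zeta$, are integers bounded by $h$. On the unit disk, a discriminant shows that a nonzero gap is $\Omega(h^{-5})$. We construct instances with $0<\zeta-\theta=O(h^{-4})$, and we show that 4 is the true exponent if Hall's conjecture on differences of squares and cubes holds. Some such hypothesis is unavoidable: for instances with $\theta<\zeta$, the exponent 5 can be lowered if and only if a weak one-sided form of that conjecture holds. When the disk is replaced by an ellipse with integer coefficients bounded by $h$, the exponent is exactly 11, unconditionally. The disk examples also raise the lower bound on the root separation exponent of integer quartics from $7/3$ to $5/2$, which is the exact value under Hall's conjecture.

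## 1 Quadratic programming in two variables

This paper is about the optimal value $\theta$ of

$$\begin{array}{ll}\text{minimize} & f(\mathbf x)=\tfrac12\mathbf x^TH\mathbf x+\mathbf c^T\mathbf x\\ \text{subject to} & \mathbf x^T\mathbf x\le 1,\quad \mathbf x\in\mathbb R^2,\end{array}\tag{1}$$

and its distance from a threshold $\zeta$. An *instance* consists of a symmetric integer matrix $H$, an integer vector $\mathbf c$ and an integer $\zeta$. (Rational data can be scaled to this form.) Its *height* is the largest absolute value of these integers.

In $n$ variables, (1) is the subproblem of trust region methods. The two-variable case is solved at each step of the subspace method of Byrd, Schnabel and Shultz [1988].

Vavasis and Zippel [1990] proved that a Turing machine can determine in polynomial time whether $\theta<\zeta$, $\theta=\zeta$ or $\theta>\zeta$. They approximate $\theta$ by bisection and stop when a separation bound settles the comparison. For an input of $L$ bits, their bound says that $\theta=\zeta$ or $|\theta-\zeta|\ge 2^{-O(n^2\log n+nL)}$. Its exponent is the number of digits that the algorithm computes. Their proof uses resultants and leaves open how many digits are needed. We take up that question for $n=2$.

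We write $A\ll B$, or $B\gg A$, for $|A|\le CB$. The constant $C$ may depend on fixed exponents and on an assumed hypothesis, but not on the instance. For $0\le\eta\le 1/2$, consider two statements about all positive integers $p,q$:

$$\mathcal H_+(\eta):\quad q^2-p^3\gg p^{\eta}\ \text{ whenever } q^2>p^3,$$

$$\mathcal H_-(\eta):\quad p^3-q^2\gg p^{\eta}\ \text{ whenever } p^3>q^2.$$

Both are trivial for $\eta=0$. The conjecture of Hall [1971], in its now standard form, says that both hold for every $\eta<1/2$. It follows from the $abc$ conjecture. To our knowledge neither statement has been established for any $\eta>0$. Bounds such as that of Stark [1973] grow only like a power of $\log p$.

Our first aim is to determine the gap on the disk, for instances of height at most $h$ with $\theta\ne\zeta$.

- For every large $h$ there is an instance with $0<\zeta-\theta\ll h^{-4}$ (Theorem 1).
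- Every instance has $|\theta-\zeta|\gg h^{-5}$. Under Hall's conjecture, $|\theta-\zeta|\gg h^{-4-\epsilon}$ for every $\epsilon>0$ (Theorem 2).
- For instances with $\theta<\zeta$, the exponent 5 can be replaced by a smaller number if and only if $\mathcal H_+(\eta)$ holds for some $\eta>0$ (Theorems 2 and 3).

So a three-way comparison based on approximating $\theta$ needs $4\log_2h-O(1)$ bits after the binary point. Under Hall's conjecture, $(4+o(1))\log_2 h$ bits suffice. A separation bound showing that even $4.99\log_2h$ bits suffice would prove a power bound in Hall's problem.

Our second aim is to treat a general elliptical constraint, a case of the problem studied by Moré [1993]. Here the discriminant bound is $h^{-11}$, and we prove unconditionally that its exponent is best possible on both sides of the threshold (Theorem 5).

The disk examples also bear on root separation itself. Let $e(d)$ be the upper limit of $-\log\operatorname{sep}(P)/\log\|P\|$ as $\|P\|\to\infty$, over integer polynomials $P$ of degree $d$ with distinct roots. Here $\operatorname{sep}(P)$ is the least distance between two roots and $\|P\|$ is the largest absolute value of a coefficient. Mahler [1964] proved $e(d)\le d-1$. Evertse [2004] and Schönhage [2006] proved $e(3)=2$. For quartics, the best published lower bound we know is $e(4)\ge7/3$, due to Bugeaud and Dujella [2014]. We prove $e(4)\ge5/2$, with equality under Hall's conjecture (Theorem 4).

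The closest earlier connection is in Bugeaud and Mignotte [2010], who relate Hall's conjecture to root separation for monic cubics. Our disk example is built to have as its invariants the numbers with which Danilov [1982] showed that Hall's exponent $1/2$ cannot be raised. Theorem 3 uses the classical passage from $q^2-p^3=D$ to binary cubic forms (see Mordell [1969]).

All our optimization results concern two variables. Our disk examples have $\theta<\zeta$, and we do not know whether the exponent 4 is also attained with $\theta>\zeta$.

## 2 An example on the disk

A quadratic function on the unit circle can be rewritten as a binary quartic form

$$\Phi(X,Y)=a_0X^4+a_1X^3Y+a_2X^2Y^2+a_3XY^3+a_4Y^4 .$$

Let $\|\Phi\|=\max|a_i|$. For real $\Phi$, let $m(\Phi)$ be its minimum on $X^2+Y^2=1$. The map $\mathbf x=(X^2-Y^2,\,2XY)$ takes this circle onto the boundary of the disk.

**Lemma 1** *For every nonzero integer quartic form $\Phi$ there is an instance of (1) of height at most $20\|\Phi\|$ with $\theta-\zeta=4m(\Phi)$.*

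PROOF. Let $N=\sum|a_i|$, and define $H,\mathbf c,\zeta$ by

$$\begin{aligned}f(\mathbf x)-\zeta={}&a_0(1+x_1)^2+a_1(1+x_1)x_2+a_2x_2^2+a_3(1-x_1)x_2\\&+a_4(1-x_1)^2+N(1-x_1^2-x_2^2).\end{aligned}$$

The data are integers of absolute value at most $4N\le20\|\Phi\|$. The choice of $N$ makes $f$ concave, so its minimum on the disk is attained on the boundary. There $1+x_1=2X^2$, $1-x_1=2Y^2$ and $x_2=2XY$, so the right side equals $4\Phi(X,Y)$. ∎

We therefore want an integer quartic with small coefficients that is only just negative somewhere. Let $\phi=(1+\sqrt5)/2$. For an integer $k\ge1$ put

$$\lambda=\phi^{2k},\qquad \tau=\frac1{\phi\lambda^2},\qquad u=\frac X\phi+Y,\qquad v=X-\frac Y\phi,$$

and define

$$P=\phi u^2(u-\lambda v)^2+\lambda^2v^4-\lambda^{-2}u^4+\phi^{-1}v^2\left(v+\frac u\lambda\right)^2,\qquad \Phi_k=\frac{\phi^2P}{\sqrt5}.\tag{2}$$

For instance, $\Phi_2=2(6X-5Y)(7X^3-2X^2Y+4XY^2-6Y^3)$.

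**Lemma 2** *The form $\Phi_k$ has integer coefficients, $\|\Phi_k\|\ll\lambda^2$, and $-58\tau^4\le m(\Phi_k)<0$. The polynomial $\Phi_k(t,1)$ has four distinct roots, two of which are at distance $\ll\lambda^{-5}$.*

PROOF. The bound on $\|\Phi_k\|$ is visible in (2). Since $\phi$ is a unit, $\phi^2P$ has coefficients in $\mathbb Z[\phi]$. Conjugation in $\mathbb Q(\sqrt5)$ acts by

$$\phi\mapsto-1/\phi,\qquad\lambda\mapsto1/\lambda,\qquad u\mapsto-\phi v,\qquad v\mapsto\phi u .$$

It reverses the order of the four terms of $P$ and multiplies each by $-\phi^4$. Hence it sends $\phi^2P$ to $-\phi^2P$. An element of $\mathbb Z[\phi]$ that is negated by conjugation is an integer multiple of $\sqrt5$. So $\Phi_k$ has integer coefficients.

At points of the circle with $u=0$ we have $P>0$. For $u\ne0$ put $s=\lambda v/u$. Then

$$\frac{P}{\phi u^4}=(1-s)^2+\tau(s^4-1)+\tau^2s^2(1+s)^2=a(s)\,b(s),$$

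where

$$a(s)=1-s-\tau(1+s),\qquad b(s)=1-s-\tau s^2(1+s).$$

The factors differ by

$$b(s)-a(s)=\tau(1+s)^2(1-s).$$

For $s\ge1$ both factors are negative. For $s<1$ we have $b\ge a$. Thus $ab<0$ requires $s<1$ and $a<0$, that is, $s_0<s<1$, where $s_0=(1-\tau)/(1+\tau)$ is the root of $a$. On $[s_0,1)$ we have $1-s\le2\tau$, and so

$$0<b-a\le8\tau^2,\qquad ab\ge-\tfrac14(b-a)^2\ge-16\tau^4 .$$

Since $b(s_0)>0$, the product is negative just to the right of $s_0$. On the unit circle, $u^2\le1+\phi^{-2}=\sqrt5/\phi$. Therefore

$$0>m(\Phi_k)\ge-16\sqrt5\,\phi\,\tau^4\ge-58\tau^4 .$$

Next, $b'(s)=-1-\tau(2s+3s^2)$ is negative for all real $s$, and it is at most $-1$ for $s\ge0$. So $b$ has two nonreal roots and one real root $s_1$, with $s_0<s_1<1$ and $s_1-s_0\le b(s_0)\le8\tau^2$. The variable $t=X/Y$ is given by

$$t=\frac{\phi s+\lambda}{\phi\lambda-s}.$$

The pole $s=\phi\lambda$ is not a root of $ab$, so $\Phi_k(t,1)$ has four distinct finite roots. Since $dt/ds\ll1/\lambda$ on $[0,1]$, its two real roots differ by $\ll\tau^2/\lambda\ll\lambda^{-5}$. ∎

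**Theorem 1** *For every sufficiently large $h$ there is an instance of (1) of height at most $h$ with $0<\zeta-\theta\ll h^{-4}$.*

PROOF. Lemmas 1 and 2 give an instance of height at most $C\lambda^2$ with $0<\zeta-\theta\ll\lambda^{-8}$, where $C$ is an absolute constant. Take the largest $k$ with $C\lambda^2\le h$. Then $\lambda^2\gg h$. ∎

To judge how good this example is, we need some facts about discriminants.

## 3 Discriminants, squares and cubes

The following properties of quartic forms are classical; see, for example, Cremona [1999]. Put

$$\begin{aligned}I&=12a_0a_4-3a_1a_3+a_2^2,\\ J&=72a_0a_2a_4+9a_1a_2a_3-27a_0a_3^2-27a_1^2a_4-2a_2^3 .\end{aligned}$$

These quantities are unchanged by linear substitutions of determinant $\pm1$. The discriminant

$$\operatorname{disc}\Phi=(4I^3-J^2)/27$$

is a homogeneous integer polynomial of degree 6 in the $a_i$. It vanishes exactly when $\Phi$ has a repeated linear factor. It is a nonzero constant times the determinant of the Sylvester matrix of $\partial\Phi/\partial X$ and $\partial\Phi/\partial Y$. A real quartic with negative discriminant has exactly two zeros on the real projective line. One with positive discriminant has four or none.

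As a remark not needed for the proofs, $I(\Phi_k)=20(z^2+6z+4)$ with $z=(\tau^{-1}-\tau)/2$. This is the quadratic in Danilov's identity

$$(z^2+6z+4)^3-(z^2+1)(z^2+9z+19)^2=-27(2z+11).$$

The identity alone does not give Theorem 1, because the obvious quartic with these invariants has coefficients of order $z^3$. The purpose of (2) is to achieve coefficients of order $z$ together with the required arrangement of roots.

**Lemma 3** *Let $0\le\eta\le1/2$, and let $\Phi$ be an integer quartic form with $\|\Phi\|\le h$. Suppose that $\operatorname{disc}\Phi<0$ and $\mathcal H_+(\eta)$ holds, or that $\operatorname{disc}\Phi>0$ and $\mathcal H_-(\eta)$ holds. Then every complex quartic form $\Psi$ with zero discriminant satisfies $\|\Phi-\Psi\|\gg h^{2\eta-5}$.*

PROOF. Let $\gamma=\|\Phi-\Psi\|$. We may assume $\gamma\le h^{-2}$. Put $p=4I(\Phi)$ and $q=4J(\Phi)$, and define $\tilde p,\tilde q$ from $\Psi$ in the same way. Then

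$$p^3-q^2=432\operatorname{disc}\Phi,\qquad \tilde p^3=\tilde q^2,$$

and

$$|p-\tilde p|\ll h\gamma\le 1,\qquad|q-\tilde q|\ll h^2\gamma\le1 .$$

Let $R=1+|p|$, so that $R\ll h^2$. We have $|\tilde p|\ll R$, hence $|\tilde q|\ll R^{3/2}$, hence $|q|\ll R^{3/2}$. It follows that

$$|p^3-q^2|\le|p^3-\tilde p^3|+|q^2-\tilde q^2|\ll R^2h\gamma+R^{3/2}h^2\gamma\ll R^{3/2}h^2\gamma .$$

The left side is $\gg R^\eta$. If $p>0$ and $q\ne0$, this is the hypothesis applied to $(p,|q|)$. Otherwise the left side is at least $\max(1,|p|^3)$. Therefore

$$\gamma\gg R^{\eta-3/2}h^{-2}\gg h^{2\eta-5}.\qquad∎$$

We also use Cauchy's bound, which is Lemma 5 of Vavasis and Zippel [1990]. If $\Delta_i$ is the lowest nonzero coefficient of an integer polynomial $\sum_j\Delta_js^j$, then every nonzero root satisfies

$$|s|\ge\frac1{1+\max_{j>i}|\Delta_j|}.\tag{3}$$

## 4 The gap on the disk

We begin with the case in which no minimizer lies on the boundary. Then $H$ is positive semidefinite. It is also nonsingular, since a null vector would carry a minimizer to the boundary. So $\theta=-\frac12\mathbf c^TH^{-1}\mathbf c$ is rational with denominator at most $2h^2$, and a nonzero gap is at least $1/(2h^2)$. The same argument will apply to ellipses.

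**Theorem 2** *Let $0\le\eta\le1/2$, and consider instances of (1) of height at most $h$.*

*(a) If $\mathcal H_+(\eta)$ holds, then $\theta<\zeta$ implies $\zeta-\theta\gg h^{2\eta-5}$.*

*(b) If $\mathcal H_-(\eta)$ holds, then $\theta>\zeta$ implies $\theta-\zeta\gg h^{2\eta-5}$.*

*In particular, a nonzero gap is always $\gg h^{-5}$. Under Hall's conjecture it is $\gg h^{-4-\epsilon}$ for every $\epsilon>0$.*

PROOF. We may assume that some minimizer lies on the boundary. With $\mathbf x=(X^2-Y^2,2XY)$ and $\Omega=(X^2+Y^2)^2$, put

$$\Phi=\mathbf x^TH\mathbf x+2(X^2+Y^2)\,\mathbf c^T\mathbf x-2\zeta\,\Omega .$$

This is an integer quartic with $\|\Phi\|\ll h$, and $m=m(\Phi)$ equals $2(\theta-\zeta)$. We may assume $0<|m|<1$. In particular, $\Phi$ is not a multiple of $\Omega$.

Let $\Delta(s)=\operatorname{disc}(\Phi-s\Omega)$. Its coefficients are integers with $\Delta_j\ll h^{6-j}$. The form $\Phi-m\Omega$ is nonnegative and has a real zero. That zero is repeated, so $\Delta(m)=0$.

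The polynomial $\Delta$ is not identically zero. To see this, choose $s$ outside the finite set of critical values of the nonconstant rational function $\Phi/\Omega$. A repeated factor of $\Phi-s\Omega$ could then only be $X\pm iY$. Its square would divide $\Phi$. As $\Phi$ is real, $\Omega$ would divide $\Phi$, which we have excluded.

There are now four cases.

*Case 1: $\operatorname{disc}\Phi=0$.* Then $\Delta_0=0$, so (3) gives $|m|\gg h^{-4}\ge h^{2\eta-5}$.

*Case 2: $\operatorname{disc}\Phi\ne0$ and $m>0$.* The form $\Phi$ has no real zeros, so its discriminant is positive. Apply Lemma 3 with $\mathcal H_-(\eta)$ and $\Psi=\Phi-m\Omega$.

*Case 3: $\operatorname{disc}\Phi<0$ and $m<0$.* Apply Lemma 3 with $\mathcal H_+(\eta)$ and the same $\Psi$.

*Case 4: $\operatorname{disc}\Phi>0$ and $m<0$.* The integer $\Phi(1,0)$ exceeds $-1$, so it is nonnegative. Hence $\Phi$ has a real zero, and therefore four simple ones. It is negative on two disjoint arcs of the real projective line. Let $s_1,s_2\in[m,0)$ be the minima of $\Phi/\Omega$ on these arcs. The form $\Phi-s_i\Omega$ has a repeated zero in the $i$th arc, so $\Delta(s_i)=0$.

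If $s_1=s_2$, then the two partial derivatives of $\Phi-s_1\Omega$ share two linear factors. Their Sylvester matrix has nullity at least 2, so $s_1$ is a multiple root of $\Delta$. In either event we can write

$$\Delta(s)=(s-s_1)(s-s_2)R(s).$$

Since $|s_i|<1$, long division shows that the coefficients of $R$ are $\ll\max_{j\ge2}|\Delta_j|\ll h^4$. Thus $1\le|\Delta(0)|\ll m^2h^4$, and $|m|\gg h^{-2}$. ∎

The hypothesis in part (a) cannot be avoided.

**Theorem 3** *Let $0<\kappa\le1$. Suppose that $\zeta-\theta\gg h^{\kappa-5}$ for all $h$ and all instances of (1) of height at most $h$ with $\theta<\zeta$. Then $\mathcal H_+(\kappa/14)$ holds.*

PROOF. Let $p,q$ be positive integers with $D=q^2-p^3>0$. We turn them into an instance with a small gap.

The cubic form

$$C=X^3-3pXY^2+2qY^3$$

has discriminant $-108D$. It is therefore the product of a real linear form and a positive definite quadratic form. By normalizing the quadratic factor and then rotating, we find real coordinates $\mathbf z=M(X,Y)^T$, with $\det M=\pm1$, in which

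$$C=Kz_1(z_1^2+z_2^2),\qquad K>0 .$$

Comparing discriminants gives $K^4=27D$.

Let $\mathbf w=M(1,0)^T$, $T=\|\mathbf w\|_2$ and $S=KT$. The equation $C(1,0)=1$ says that $w_1=1/(KT^2)$. Also $Y=\pm(w_2z_1-w_1z_2)$. So one of the two integer quartics $\pm YC$ has the form

$$\Phi=K(z_1^2+z_2^2)\cdot z_1\left(|w_2|z_1\pm w_1z_2\right).$$

The quadratic form $z_1(|w_2|z_1\pm w_1z_2)$ has least eigenvalue

$$\frac{|w_2|-T}2=-\frac{w_1^2}{2(T+|w_2|)}.$$

Hence $\Phi$ takes negative values, but

$$\Phi\ge-\frac{\|\mathbf z\|_2^4}{2KT^5}=-\frac{27D}{2S^5}\,\|\mathbf z\|_2^4.\tag{4}$$

In the coordinates $\mathbf z$, the coefficients of $\Phi$ are $\ll S$. In the coordinates $X,Y$, one computes $I(\Phi)=9p$. The invariance of $I$ gives $p\ll S^2$.

It remains to choose good integer coordinates. The lattice $M\mathbb Z^2$ has determinant 1. It has a reduced basis $\mathbf b_1,\mathbf b_2$, for which $\rho=\|\mathbf b_1\|_2\ll1$ and $\|\mathbf b_2\|_2\ll1/\rho$. Substituting $\mathbf z=X'\mathbf b_1+Y'\mathbf b_2$ turns $C$ and $\Phi$ into integer forms $C'$ and $\Phi'$.

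The coefficients of $X'^3$ and $X'^2Y'$ in $C'$ are both $\ll K\rho$. They are not both zero, because $C'$ has no repeated factor. So $K\rho\gg1$, and both basis vectors have length $\ll K$. Together with (4), this gives

$$\|\Phi'\|\ll SK^4\ll SD,\qquad 0<-m(\Phi')\ll D^2S^{-5}.$$

Apply the hypothesis to the instance that Lemma 1 produces from $\Phi'$. We obtain $(SD)^{\kappa-5}\ll D^2S^{-5}$, that is, $S^\kappa\ll D^{7-\kappa}$. Since $p\ll S^2$, it follows that $D\gg p^{\kappa/14}$. ∎

The same lemmas give the result on root separation.

**Theorem 4** *We have $e(4)\ge5/2$. If Hall's conjecture holds, then $e(4)=5/2$.*

PROOF. By Lemma 2, the separation of $\Phi_k(t,1)$ is $\ll\lambda^{-5}\ll\|\Phi_k\|^{-5/2}$. The separations tend to zero, so $\|\Phi_k\|\to\infty$. This proves the first claim.

Now let $P(t)=(t-\alpha)(t-\beta)R(t)$ be any integer quartic with distinct roots, and let $h=\|P\|$. The factor $R$ has the same leading coefficient as $P$. So its Mahler measure is at most that of $P$, and $\|R\|\ll h$ (see Mignotte [1982]). The polynomial

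$$P+\tfrac14(\alpha-\beta)^2R=\left(t-\tfrac{\alpha+\beta}2\right)^2R$$

has zero discriminant. Under Hall's conjecture, Lemma 3 gives $|\alpha-\beta|^2h\gg h^{2\eta-5}$ for every $\eta<1/2$. Thus $|\alpha-\beta|\gg h^{\eta-3}$, and $e(4)\le5/2$. ∎

## 5 The gap on an ellipse

We now replace the constraint in (1) by

$$g(\mathbf x)=\tfrac12\mathbf x^TG\mathbf x+\mathbf d^T\mathbf x+g_0\le0.\tag{5}$$

Here $G$ is symmetric and positive definite, and the feasible region has nonempty interior. The entries of $G$, $\mathbf d$ and $g_0$ are integers and are counted in the height.

**Theorem 5** *Consider two-variable instances with constraint (5) and height at most $h$.*

*(a) If $\theta\ne\zeta$, then $|\theta-\zeta|\gg h^{-11}$.*

*(b) For arbitrarily large $h$ there are instances with $0<\zeta-\theta\ll h^{-11}$.*

*(c) For each sign $\sigma=\pm1$, each $\epsilon>0$ and all sufficiently large $h$, there is an instance with $0<\sigma(\theta-\zeta)\le h^{-11+\epsilon}$.*

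PROOF OF (a). As in Section 4, we may assume that a minimizer $\mathbf x^*$ lies on the boundary. Put

$$M_s=\begin{pmatrix}H&\mathbf c\\ \mathbf c^T&-2(\zeta+s)\end{pmatrix},\qquad N=\begin{pmatrix}G&\mathbf d\\ \mathbf d^T&2g_0\end{pmatrix},$$

and

$$F_s(\mu)=\det(M_s+\mu N)=F_0(\mu)-2s\chi(\mu),\qquad\chi(\mu)=\det(H+\mu G).$$

The polynomial $F_s$ is cubic, because $\det N=2\det G\cdot\min g\ne0$. Its discriminant $\Delta(s)$ is a homogeneous integer polynomial of degree 12 in $s$ and the data. So $\Delta_j\ll h^{12-j}$.

Take $s=\theta-\zeta$ and $\mathbf z=(\mathbf x^*,1)$. Then $\mathbf z^TM_s\mathbf z=\mathbf z^TN\mathbf z=0$. If $\mu^*$ is the Lagrange multiplier, the first two entries of $(M_s+\mu^*N)\mathbf z$ vanish, and hence so does the third. Thus $F_s(\mu^*)=0$. The adjugate of $M_s+\mu^*N$ is a multiple of $\mathbf z\mathbf z^T$, so

$$F_s'(\mu^*)=\operatorname{tr}\big(\operatorname{adj}(M_s+\mu^*N)\,N\big)=0 .$$

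Therefore $\Delta(\theta-\zeta)=0$. Unless $\Delta$ is identically zero, (3) proves (a).

Suppose that $\Delta$ is identically zero. The nonconstant function $F_0/\chi$ has finitely many critical values. So some root $\mu_1$ of $\chi$ is a multiple root of $F_s$ for two values of $s$, and hence of both $\chi$ and $F_0$. Since $H$ is symmetric and $G$ is positive definite, this forces $H+\mu_1G=0$.

With $\mathbf w=\mathbf c+\mu_1\mathbf d$, we then have $0=F_0'(\mu_1)=-\mathbf w^T\operatorname{adj}(G)\mathbf w$, so $\mathbf w=\mathbf 0$. Thus $f+\mu_1g$ is the constant $\mu_1g_0$, and $\theta=\mu_1g_0=-H_{11}g_0/G_{11}$. This rational number has denominator at most $h$, so (a) holds here too. ∎

For the examples we fix one pencil of conics and vary the integer coordinates. Evertse [2004] obtained $e(3)=2$ in a similar way, by applying integer substitutions to a fixed cubic form.

Let $t_1,\dots,t_4$ be the roots of

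$$t(t^3-2)\quad\text{if }\sigma=-1,\qquad\qquad t^4+t+1\quad\text{if }\sigma=+1,$$

numbered so that $t_3,t_4$ are nonreal conjugates. The roots $t_1,t_2$ are real when $\sigma=-1$, and they are nonreal conjugates when $\sigma=+1$. No three of the projective points $P_j=(1,t_j,t_j^2)$ are collinear. So there is a unique projective transformation that sends them, in order, to

$$(\sqrt{-\sigma},0,1),\quad(-\sqrt{-\sigma},0,1),\quad(1,i,0),\quad(1,-i,0).$$

By uniqueness it commutes with complex conjugation. It is therefore given by three independent real linear forms $\xi_1,\xi_2,\xi_3$ in $\mathbf z=(z_0,z_1,z_2)$.

The real quadratic forms that vanish at all four points are the forms

$$Q=\alpha(\xi_1^2+\xi_2^2+\sigma\xi_3^2)+\beta\,\xi_2\xi_3 .$$

The set of four points is Galois invariant, so the forms $Q$ with integer coefficients in $\mathbf z$ make up a lattice of rank 2. For $0<\delta\le1/10$ define

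$$\Lambda_2(\delta)=\{(\alpha,\delta\beta): Q\text{ has integer coefficients}\},$$

$$\Lambda_3(\delta)=\{(\xi_1(\mathbf z),\,\xi_2(\mathbf z),\,\xi_3(\mathbf z)/\delta):\mathbf z\in\mathbb Z^3\}.$$

Let $r_2$ and $r_3$ be their covering radii. That is, $r_j$ is the greatest distance from a point of $\mathbb R^j$ to $\Lambda_j(\delta)$.

**Lemma 4** *There is an instance with constraint (5), of height $\ll r_2r_3^2$, such that $0<\sigma(\theta-\zeta)\ll r_2r_3^2\,\delta^2$.*

PROOF. Let $S=40r_3$, and use the coordinates $\mathbf y=(\xi_1,\xi_2,\xi_3/\delta)/S$. Choose integer vectors $\mathbf z^{(1)},\mathbf z^{(2)},\mathbf z^{(3)}$ whose $\mathbf y$-coordinates are within $1/40$ of the standard unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The point

$$\mathbf z(\mathbf x)=x_1\mathbf z^{(1)}+x_2\mathbf z^{(2)}+\mathbf z^{(3)}$$

has coordinates $\mathbf y=E(x_1,x_2,1)^T$, where $E$ is within $1/20$ of the identity in the operator norm. As $\mathbf x$ varies, $\mathbf y$ ranges over a plane $\mathbf n^T\mathbf y=1$. Here $\mathbf n^T$ is the last row of $E^{-1}$, so $\|\mathbf n-\mathbf e_3\|_2\le1/19$.

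Next choose integer forms $Q$ and $Q'$ whose points in $\Lambda_2(\delta)$ are within $r_2$ of $(3r_2,3r_2)$ and $(3r_2,-3r_2)$ respectively. Define

$$f(\mathbf x)-\zeta=Q(\mathbf z(\mathbf x)),\qquad g(\mathbf x)=Q'(\mathbf z(\mathbf x)).$$

These polynomials have integer coefficients. In the coordinates $\mathbf y$ they read

$$\begin{aligned}f-\zeta&=\alpha S^2\,(y_1^2+y_2^2+\sigma\delta^2y_3^2+\nu y_2y_3),\\ g&=\alpha'S^2\,(y_1^2+y_2^2+\sigma\delta^2y_3^2-\nu'y_2y_3),\end{aligned}$$

with $\alpha,\alpha'\in[2r_2,4r_2]$ and $\nu,\nu'\in[1/2,2]$. So the height is $\ll r_2r_3^2$.

On the subspace $\mathbf n^T\mathbf y=0$ we have $|y_3|\le\|\mathbf y\|_2/19$. There the parenthesis in $g$ is at least $(1-2/361-2/19)\|\mathbf y\|_2^2$. This shows that $G$ is positive definite.

A feasible point has $y_3\ne0$, and $\mathbf w=(y_1,y_2)/y_3$ lies in the disk

$$W:\quad\|\mathbf w\|_2^2+\sigma\delta^2-\nu'w_2\le0 .$$

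This disk has positive radius, and $\|(\mathbf w,1)\|_2\le3$ on it. So each $\mathbf w\in W$ comes from exactly one feasible point, for which $y_3=1/\big(\mathbf n^T(\mathbf w,1)\big)$ lies in $[1/2,2]$. In particular, the feasible region has nonempty interior. On it,

$$f-\zeta=\alpha S^2y_3^2\,\big(\|\mathbf w\|_2^2+\sigma\delta^2+\nu w_2\big).\tag{6}$$

The lowest point of $W$ is $(0,w_0)$, where $w_0$ is the smaller root of $w^2-\nu'w+\sigma\delta^2$. The larger root is at least $1/4$, so $0<\sigma w_0\le4\delta^2$.

Up to an additive constant, the last factor in (6) is the squared distance from $\mathbf w$ to $(0,-\nu/2)$. That point lies directly below $W$. So the factor is least at $(0,w_0)$, where it equals $(\nu+\nu')w_0$. It follows that $0<\sigma(\theta-\zeta)\le64\,\alpha S^2\delta^2$. ∎

PROOF OF THEOREM 5(b). By Minkowski's second theorem (see Cassels [1959]), a lattice in $\mathbb R^j$ with determinant $D$ and shortest nonzero vector of length $\rho$ has covering radius $\ll D/\rho^{j-1}$. The determinants of $\Lambda_2(\delta)$ and $\Lambda_3(\delta)$ are constant multiples of $\delta$ and $1/\delta$ respectively.

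The form $\xi_3$ vanishes at $P_3$ and $P_4$, so it is proportional to

$$\ell(\mathbf z)=z_2-(t_3+t_4)z_1+t_3t_4z_0 .$$

Take $\sigma=-1$. Then $\ell=z_2+2^{1/3}z_1+2^{2/3}z_0$. For a nonzero integer vector $\mathbf z$, the field norm of $\ell(\mathbf z)$ is a nonzero integer, so $|\xi_3(\mathbf z)|\gg\|\mathbf z\|_2^{-2}$. A nonzero vector of $\Lambda_3(\delta)$ of length $\rho$ has $\|\mathbf z\|_2\ll\rho$ and $|\xi_3|\le\delta\rho$. Hence $\rho\gg\delta^{-1/3}$, and

$$r_3\ll\delta^{-1/3}.$$

For either sign $\sigma$, the partition $\{P_1,P_2\},\{P_3,P_4\}$ is not Galois invariant. So $\xi_2\xi_3$ is not proportional to a rational form, and $\alpha\ne0$ for every nonzero integer form $Q$ in the pencil. The shortest nonzero vector of $\Lambda_2(\delta)$ has length $\ll\delta^{1/2}$, while the vector of a fixed $Q$ has length at least $|\alpha|$. Thus no fixed $Q$ gives a shortest vector for all small $\delta$.

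A form giving the shortest vector is locally constant in $\delta$ wherever that vector is unique up to sign. Consequently there are arbitrarily small $\delta$ at which $\Lambda_2(\delta)$ has two independent shortest vectors. For these $\delta$ we have

$$r_2\ll\delta^{1/2}.$$

Lemma 4 now gives instances of height $\ll\delta^{-1/6}$ with $0<\zeta-\theta\ll\delta^{11/6}$. This proves (b). ∎

PROOF OF THEOREM 5(c). We use the theorem of Roth [1955] and Schmidt [1970]. If $\omega_1,\dots,\omega_j$ are real algebraic numbers that are linearly independent over $\mathbb Q$, then for every $\epsilon_1>0$,

$$|\omega_1n_1+\dots+\omega_jn_j|\gg\big(\max_i|n_i|\big)^{-(j-1)-\epsilon_1}$$

for all nonzero integer vectors $(n_1,\dots,n_j)$.

The coefficients of $\ell$ are linearly independent over $\mathbb Q$. This is clear for $\sigma=-1$. For $\sigma=+1$, a dependence would give a rational point on the line $P_3P_4$. The Galois group of $t^4+t+1$ is $S_4$, so that point would lie on all six lines $P_iP_j$. These lines have no common point.

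Therefore $|\xi_3(\mathbf z)|\gg\|\mathbf z\|_2^{-2-\epsilon_1}$. As in (b), the shortest nonzero vector of $\Lambda_3(\delta)$ has length $\gg\delta^{-1/(3+\epsilon_1)}$, and so

$$r_3\ll\delta^{-1/3-\epsilon_1}.$$

The linear functional $\alpha$ on the pencil vanishes exactly on the multiples of $\xi_2\xi_3$. This form is proportional to one with algebraic coefficients, but not to a rational one. So the values of $\alpha$ on a basis of the integer forms have an irrational algebraic ratio, and $|\alpha|\gg\|Q\|^{-1-\epsilon_1}$ for every nonzero integer form $Q$ in the pencil. A nonzero vector of $\Lambda_2(\delta)$ of length $\rho$ has $|\alpha|\le\rho$ and $\|Q\|\ll\rho/\delta$. Hence $\rho\gg\delta^{(1+\epsilon_1)/(2+\epsilon_1)}$, and

$$r_2\ll\delta^{1/2-\epsilon_1}.$$

For every $\delta\le1/10$, Lemma 4 thus gives an instance of height at most $C\delta^{-1/6-3\epsilon_1}$ with

$$0<\sigma(\theta-\zeta)\ll\delta^{11/6-3\epsilon_1},$$

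where $C$ depends only on $\epsilon_1$. Take $\epsilon_1$ small in terms of $\epsilon$, and choose $\delta$ so that the height bound equals $h$. For all large $h$ the gap is then at most $h^{-11+\epsilon}$. ∎
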